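# ACCURATE FIXED POINTS OF BAYES-MATCHED MULTILINEAR AMP ARE UNSTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The state evolution (SE) of Bayes-matched approximate message passing (AMP) is usually studied on the Nishimori manifold, where signal and iterate overlaps coincide. A finite system lies only near this manifold. We ask whether it stays near it, for synchronous multilinear AMP with a general core and empirical covariance inputs. For order $N\ge3$ and standard Gaussian factors, we prove that every Bayes fixed point explaining at least a fraction $1/(N-1)$ of the signal energy is unstable, whatever the core and aspect ratios. The constant is optimal at order three, and from order ten on every informative fixed point is unstable. For bounded priors and their Gaussian convolutions, we then determine how long AMP follows SE. If an explicit normal operator has spectral radius $\rho>1$, then under a transversality condition on the initialization, the algorithm at ambient size $I$ departs after $(1+o(1))\log I/(2\log\rho)$ iterations. If $\rho<1$, SE holds for polynomially many iterations. For the diagonal core of order at least four, with Gaussian factors and low noise, AMP first estimates the factors accurately and then converges to zero. We also exhibit a core whose instability no row denoiser can remove.

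## 1 INTRODUCTION

The performance of Bayes-matched AMP is normally computed in two steps. One iterates SE under the Nishimori identity, which equates the signal overlap $M$ with the iterate overlap $Q$. One then reads the error from the limiting fixed point. This takes the ambient size to infinity before the number of iterations. Running the algorithm to convergence takes the limits in the opposite order.

Anonymous (2026) recently proved fixed-horizon SE for asymmetric multilinear AMP with a general core. In that recursion the denoisers receive covariances computed from the current iterates, and SE evolves $M$ and $Q$ as separate variables. The Nishimori identity therefore defines an invariant manifold of a larger dynamical system, and finite-size fluctuations displace the algorithm from it by about $I^{-1/2}$. *For which cores does this displacement decay, and what does the algorithm do when it grows?*

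**Key idea.** Consider a noiseless rank-one tensor, with each factor estimate equal to $r$ times the truth. Every mode tries to correct the scale of the other $N-1$ modes at once, so one synchronous least-squares step sends $r$ to $r^{-(N-1)}$. This is the familiar overshoot of a block Jacobi iteration. Noise can suppress it, because poorly estimated channels respond with the opposite sign. For a general core the overlaps need not commute, and the linearization is not self-adjoint. We transfer its eigenvalue problem to the space of cores, where it becomes symmetric, and use a rescaled copy of the core as test vector. For Gaussian factors, instability follows whenever

$$(N-2)\,\Psi(Q^*)>\sum_{n=1}^N c_n\operatorname{Tr}Q_n^*,\tag{1}$$

where $Q^*$ is the fixed point, $\Psi$ is the covariance potential of the core, and $c_n$ are the aspect ratios.

**Contributions.**

- **A core-independent obstruction.** Every sufficiently accurate Gaussian-prior fixed point satisfies (1) and is unstable (Theorem 4.2).
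- **The exact lifetime of state evolution.** We prove matching upper and lower bounds on the time at which the finite algorithm leaves SE, for general cores and nonlinear Bayes denoisers (Theorem 4.3).
- **Consequences.** At low noise, finitely supported priors give a polynomial horizon and Gaussian-smoothed priors give a logarithmic one. For the diagonal core the iterates can collapse to zero. For the complex multiplication core, every row denoiser is unstable (Section 5).

**Proof overview.** We show that the empirical overlaps form an approximate orbit of the full SE map, with one-step defects of order $\operatorname{poly}(t)I^{-1/2}$. A coupling of two initializations shows that the unstable component really has size $I^{-1/2}$. Finite-dimensional dynamics then gives the exit time. Section 4.3 describes these steps.

## 2 RELATED WORK

**Tensor AMP and state evolution.** Lesieur et al. (2017) and Kadmon & Ganguli (2018) derive Bayes AMP for symmetric and asymmetric tensors and study its fixed points on the Nishimori manifold. The rigorous tensor SE theorems of El Alaoui et al. (2021), Huang & Sellke (2024), and Anonymous (2026) concern a fixed horizon. We take the recursion, the covariance map, and the potential $\Psi$ from the last of these, which leaves long-time stability open.

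**Instability of the Nishimori line.** The idea of linearizing SE transversally to the Nishimori line is due to Caltagirone et al. (2014). They explain the failure of compressed-sensing AMP for matrices with nonzero mean, and they find stability for centered matrices. Schülke (2016, Section 7.3.2) observes a related instability in blind matrix calibration. These analyses use physics derivations and numerics. Such macroscopic instabilities differ from the microscopic instability associated with replica-symmetry breaking (Antenucci et al., 2019).

**Growing horizons.** For matrix AMP, Rush & Venkataramanan (2018) reach $o(\log I/\log\log I)$ iterations, and Li & Wei (2022) reach polynomially many in specific spiked models. Our decomposition into independent Gaussian columns and a residual is a tensor version of Li and Wei's. They bound the residual propagator one step at a time. We bound its products, which requires only attraction within the Nishimori manifold. Li et al. (2023) and Chen et al. (2026) use anti-concentration to prove logarithmic-time escape from an *uninformative* fixed point. Here the escape is from the informative one. Logarithmic exit times for small random perturbations of dynamical systems go back to Kifer (1981).

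Table 1: Scope of the closest analyses.

| Property | Caltagirone et al. (2014) | Li & Wei (2022) | Anonymous (2026) | This work |
|---|---|---|---|---|
| General multilinear core | × | × | ✓ | ✓ |
| Rigorous SE at a growing horizon | × | ✓ | × | ✓ |
| Instability normal to the Nishimori manifold | ✓ | × | × | ✓ |
| Proof of departure from SE, with sharp time | × | × | × | ✓ |

## 3 BAYES-MATCHED MULTILINEAR AMP

### 3.1 Gaussian multilinear model

Fix $N\ge3$, a core $\mathcal C\in\mathbb R^{P_1\times\dots\times P_N}$, a noise level $\nu>0$, and aspect ratios $c_n>0$ with $\prod_nc_n=1$. Finite-size statements refer to $I\to\infty$ with $I_n=c_nI$. We observe

$$\mathcal Y=(A_1\otimes\dots\otimes A_N)\,\mathcal C+\sqrt{\nu I^{N-1}}\,\mathcal G,\tag{2}$$

where $\mathcal G$ is a standard Gaussian tensor and the factors $A_n\in\mathbb R^{I_n\times P_n}$ are independent of each other and of $\mathcal G$.

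**Assumption 3.1.** *The rows of $A_n$ are independent copies of $a_n=s_n+g_n$, where $s_n$ is bounded and $g_n$ is an independent centered Gaussian row with covariance $\Sigma_n\succeq0$. Moreover, $\mathbb E[a_n^\top a_n]=\mathrm{Id}$.*

This assumption holds throughout. The *standard Gaussian* case is $s_n=0$.

Write $\mathcal C_{(n)}$ for the mode-$n$ unfolding. For a tuple $E=(E_n)$ of $P_n\times P_n$ matrices, set

$$\Psi(E)=\frac1\nu\big\langle\mathcal C,(E_1\otimes\dots\otimes E_N)\mathcal C\big\rangle_F,\qquad \mathcal K_n(E)=\frac1{\nu c_n}\,\mathcal C_{(n)}\Big(\bigotimes_{m\ne n}E_m\Big)\mathcal C_{(n)}^\top.\tag{3}$$

Thus $\Psi(E)=c_n\operatorname{Tr}(E_n^\top\mathcal K_n(E))$ for every $n$. The differential $D\mathcal K_n(E)[H]$ replaces one $E_m$ by $H_m$ and sums over $m\neq n$. For mode-$n$ arrays, put $\langle U,U'\rangle=U^\top U'/I_n$. A formula without a mode index holds in each mode.

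### 3.2 Finite-system recursion and its SE map

Let $f_n(b,K)$ and $V_n(b,K)=D_bf_n(b,K)$ be the mean and covariance of the law of $a_n$ tilted by $\exp(ba^\top-aKa^\top/2)$. Starting from $X^{-1}=0$, AMP computes

$$\begin{aligned}B_n^t&=\frac1{\nu I^{N-1}}\mathcal Y_{(n)}\Big(\bigotimes_{m\ne n}X_m^t\Big)\mathcal C_{(n)}^\top-X_n^{t-1}\,D\mathcal K_n(\langle X^{t-1},X^t\rangle)[\bar J^t],\\ X_n^{t+1}&=f_n(B_n^t,K_n^t),\qquad K^t=\mathcal K(\langle X^t,X^t\rangle).\end{aligned}\tag{4}$$

Here $f_n$ acts rowwise, and $\bar J_n^t$ is the row average of $V_n(B_n^{t-1},K_n^{t-1})$. This is the recursion of Anonymous (2026, Section 3.2) with posterior-mean denoisers. Given $0\prec Q^0\prec\mathrm{Id}$ and independent standard Gaussian arrays $Z_n$, we use the matched initialization

$$X^0=AQ^0+Z\,(Q^0-(Q^0)^2)^{1/2}.\tag{5}$$

The empirical state is $z_t=(\langle A,X^t\rangle,\langle X^t,X^t\rangle)$. For $Q\succeq0$, the SE map is

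$$F(M,Q)=\big(\mathbb E[a^\top x],\ \mathbb E[x^\top x]\big),\qquad x=f\big(a\,\mathcal K(M)+u,\ \mathcal K(Q)\big),\tag{6}$$

where $u$ is an independent centered Gaussian row with covariance $\mathcal K(Q)$. The SE prediction is $\bar z_t=F^t(Q^0,Q^0)$.

When $M=Q$, the row $x$ is a conditional expectation of $a$. Hence $F$ preserves the *Nishimori manifold* $\{M=Q\}$. We call $Q^*$ a *Bayes fixed point* if $F$ fixes $z^*=(Q^*,Q^*)$. At overlaps $(M,Q)$, the limiting relative squared error of the reconstructed tensor is $(\Psi(\mathrm{Id})-2\Psi(M)+\Psi(Q))/\Psi(\mathrm{Id})$. A Bayes fixed point therefore has *explained fraction* $\Psi(Q^*)/\Psi(\mathrm{Id})$.

## 4 NORMAL INSTABILITY AND THE LIFETIME OF STATE EVOLUTION

### 4.1 Linearization and the general-core criterion

**Proposition 4.1 (Tangential and normal operators).** *At a Bayes fixed point, $\Lambda=DF(z^*)$ is block triangular in the coordinates $H=\delta Q$ and $\Delta=\delta M-\delta Q$. Its diagonal blocks are*

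$$\mathcal TH=\mathbb E\big[V\,D\mathcal K(Q^*)[H]\,V\big],\qquad\mathcal N\Delta=\mathbb E\big[V\Gamma V-V\Gamma^\top x^\top x\big],\tag{7}$$

*where $\Gamma=D\mathcal K(Q^*)[\Delta]$, and $x,V$ are the posterior mean and covariance at $z^*$.*

Write $\operatorname{spr}$ for the spectral radius. We call $Q^*$ *attracting* if $\operatorname{spr}\mathcal T<1$. This is the usual stability condition for Bayes SE. Its *basin* is the set of $Q^0$ for which $\bar z_t\to z^*$. Put $\rho=\operatorname{spr}\mathcal N$.

**Theorem 4.2 (Accuracy forces instability).** *Let the priors be standard Gaussian, and let $Q^*\ne0$ be a Bayes fixed point for any core, aspect ratios, and noise level.*

1. *If (1) holds, then $\mathcal N$ has a real eigenvalue below $-1$.*
2. *Condition (1) holds whenever the explained fraction is at least $1/(N-1)$.*
3. *If $N\ge10$, then either $\operatorname{spr}\mathcal T>1$ or $\mathcal N$ has a real eigenvalue below $-3$.*

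*For $N=3$, there are fixed points with $\operatorname{spr}\Lambda<1$ and explained fraction arbitrarily close to $1/2$.*

### 4.2 Exit time of the finite system

Suppose that $Q^*$ is attracting and $\rho>1$. Let $\Pi$ be the spectral projection of $\Lambda$ for the eigenvalues of modulus $\rho$. For $Q^0$ in the basin, Appendix D.1 shows that

$$\mathsf D=\lim_{T\to\infty}\Lambda^{-T}\,\Pi\,DF^T(\bar z_0)\tag{8}$$

exists, with the inverse taken on $\operatorname{ran}\Pi$. We call $Q^0$ *transversal* if $\mathsf D$ maps onto $\operatorname{ran}\Pi$.

**Theorem 4.3 (Lifetime of state evolution).** *Let $Q^0$ lie in the basin of an attracting Bayes fixed point $Q^*$, and set $\tau_\varepsilon=\min\{t:\|z_t-\bar z_t\|>\varepsilon\}$.*

1. *If $\rho<1$, there is $\gamma>0$ such that $\mathbb P(\tau_\varepsilon>I^\gamma)\to1$ for every $\varepsilon>0$.*
2. *If $\rho>1$ and $Q^0$ is transversal, then for every sufficiently small $\varepsilon>0$,*
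$$\frac{\tau_\varepsilon}{\log I}\xrightarrow{\ \mathbb P\ }\frac1{2\log\rho}.\tag{9}$$
*The lower bound on $\tau_\varepsilon$ does not require transversality.*
3. *If $\rho>1$, every $Q^0$ close enough to $Q^*$ is transversal. If the priors are standard Gaussian and $Q^*$ is the largest Bayes fixed point, almost every $Q^0$ in its basin is transversal.*

### 4.3 Proof architecture

Appendix B proves Theorem 4.2. The derivative of $\mathcal K_n$ is a sum over all modes minus the contribution of mode $n$. The subtracted part can be inverted in $2\times2$ blocks. As in the Birman–Schwinger principle, this leaves a symmetric operator depending on the spectral parameter.

Appendix C writes each field as a signal, a combination of independent Gaussian columns, and a residual. The residual is propagated by the adjoint of an operator built from the Gaussian divergence. Two integration-by-parts identities show that long products of these operators contract when $\operatorname{spr}\mathcal T<1$. The residual thus stays small while the overlaps drift along $\mathcal N$. Appendix D analyzes the resulting approximate orbit.

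## 5 CONSEQUENCES OF THE INSTABILITY

The results of this section are proved in Appendix E.

### 5.1 Discrete and smoothed priors

**Corollary 5.1 (Low-noise dichotomy).** *Suppose every $\mathcal C_{(n)}$ has full row rank. For small $\nu$ there is a Bayes fixed point $Q^*=\mathrm{Id}-O(\nu)$ with the following properties as $\nu\to0$.*

1. *If all priors have finite support, $Q^*$ is attracting and $\rho\to0$.*
2. *If all $\Sigma_n\succ0$, $Q^*$ is attracting and $\rho\to N-1$.*

By Theorem 4.3, an arbitrarily small Gaussian blur of a discrete prior reduces the horizon from polynomial to about $\log I/(2\log(N-1))$, once the noise is low enough.

### 5.2 Collapse for the diagonal core

Take standard Gaussian priors, $c_n=1$, $P_n=P$, and $\mathcal C_{p_1\dots p_N}=\mathbf 1\{p_1=\dots=p_N\}$. Then $q\,\mathrm{Id}$ is a Bayes fixed point when $\nu=q^{N-2}(1-q)$, and

$$\operatorname{spr}\mathcal T=(N-1)(1-q),\qquad\rho=(N-1)\,|2q-1|.\tag{10}$$

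For $N=3$, the larger root is stable for $3/16<\nu<1/4$ and unstable for $\nu<3/16$. For $N\ge4$, it is unstable whenever it is attracting. At low noise we can follow the algorithm past its exit.

**Theorem 5.2 (Recovery followed by collapse).** *In this model, let $N\ge4$, $\nu\le2^{-N-5}$, and $Q^0=q_0\mathrm{Id}$ with $q_0\in[1/2,1)$. Then SE converges to $q\,\mathrm{Id}$, where $q\ge64/65$ is the larger root. Put $t_*=\log I/(2\log\rho)$. For every sequence $j_I\to\infty$,*

$$\max_{t\le t_*-j_I}\|z_t-\bar z_t\|\xrightarrow{\ \mathbb P\ }0,\qquad\sup_{t\ge t_*+j_I}\|\langle X^t,X^t\rangle\|\xrightarrow{\ \mathbb P\ }0.$$

*Moreover, $\mathbb P(\lim_{t\to\infty}X^t=0)\to1$.*

The factor mean-squared error is therefore $1-q$ if $I\to\infty$ first, and $1$ if $t\to\infty$ first. The transition occupies a window of bounded length around $t_*$.

### 5.3 A core that no row denoiser stabilizes

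For the diagonal core, the unstable direction rescales a channel in all modes, which suggests normalizing the iterates. For general cores, changing the row maps is not enough. Let $P_n=2$, and let $\mathcal C$ represent the real multilinear form $\operatorname{Re}(\zeta_1\cdots\zeta_N)$ on $\mathbb C^N$. Write $R_\theta$ for rotation by $\theta$.

**Proposition 5.3 (Invariant expanding circle).** *For this core and rotation-invariant priors, define $F$ by (6) with arbitrary measurable row maps of linear growth. If $F(M,Q)=(M',Q')$, then*

$$F(R_\theta M,Q)=(R_{-(N-1)\theta}M',Q').$$

*Hence every fixed point with $M\neq0$ lies on an invariant circle, on which $F$ acts as $\theta\mapsto-(N-1)\theta$.*

The covariance input is constant along this circle, so the denoiser cannot detect the motion.

## 6 CONCLUSION AND LIMITATIONS

Attraction within the Nishimori manifold does not determine the long-time behavior of synchronous multilinear AMP. For Gaussian factors, sufficient accuracy forces a normal instability for every core. The spectral radius of the normal operator then determines how long SE describes the algorithm.

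We treat undamped synchronous updates with initialization independent of the noise. Sequential and damped schedules need a separate analysis. The case $\rho=1$ and the upper bound on the exit time for non-transversal initializations remain open. The order from which every informative Gaussian-prior fixed point is unstable lies between five and ten, and we do not determine it. We identify the behavior after exit only in Theorem 5.2.

## REPRODUCIBILITY STATEMENT

All new claims are proved in Appendices A–E. No numerical experiments were performed.

---

## A REGULARITY AND LINEARIZATION

Put $\Sigma_K=(\mathrm{Id}+\Sigma K)^{-1}\Sigma$. Integrating out the Gaussian part of the prior gives

$$\begin{aligned}f(b,K)&=b\Sigma_K+\mathbb E[s\mid b]\,(\mathrm{Id}+K\Sigma)^{-1},\\ V(b,K)&=\Sigma_K+(\mathrm{Id}+\Sigma K)^{-1}\operatorname{Cov}(s\mid b)\,(\mathrm{Id}+K\Sigma)^{-1}.\end{aligned}\tag{11}$$

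The posterior of the bounded row $s$ is an exponential tilt whose exponent is affine in $b$. Thus, for bounded $K\succeq0$, all $b$-derivatives of $f$ of positive order are bounded, and all mixed derivatives grow polynomially in $b$. The Gaussian interpolation formula $\partial_K\mathbb Eg(u)=\frac12\mathbb E\nabla^2g(u)$ shows that $F$ is smooth on the convex set $\{Q\succeq0\}$, up to its boundary.

*Proof of Proposition 4.1.* Regard $(M',Q')=F(M,Q)$ as a function of $\Theta=\mathcal K(M)$ and $K=\mathcal K(Q)$. The difference $M'-Q'$ vanishes when $\Theta=K$. Its differential therefore depends only on $\Gamma=\delta\Theta-\delta K$, and can be computed by varying $\Theta$ alone. Then $\delta x=a\Gamma V$, so

$$\delta(M'-Q')=\mathbb E[(a-x)^\top a\,\Gamma V]-\mathbb E[V\Gamma^\top a^\top x].$$

Conditioning on the field gives $\mathcal N$.

On the manifold, increase $K$ to $K+\tau\dot K$, with $\dot K\succeq0$, by adding to the field the process $\tau a\dot K+\beta_\tau\dot K^{1/2}$, where $\beta$ is a Brownian motion. By Itô's formula the posterior mean is a martingale with $dx=d\tilde\beta\,\dot K^{1/2}V$, where $\tilde\beta$ is the innovation Brownian motion. Hence $\delta Q'=\mathbb E[V\dot KV]$. Positive-semidefinite directions span the symmetric matrices, which gives $\mathcal T$. □

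## B GENERAL-CORE INSTABILITY

This appendix proves Theorem 4.2. Write $Q=Q^*$ and $K=\mathcal K(Q)$. For the standard Gaussian prior, $V=(\mathrm{Id}+K)^{-1}=\mathrm{Id}-Q$ and $Q=KV$.

### B.1 Normalized coordinates

If $K_nv=0$, then $v^\top\mathcal C_{(n)}\bigotimes_{m\neq n}Q_m^{1/2}=0$. Hence $\mathcal T$ and $\mathcal N$ preserve the tuples whose row and column spaces lie in the ranges of the $Q_n$. We restrict to these ranges, where $Q_n$ and $K_n$ are invertible. Set

$$\widetilde{\mathcal C}=\nu^{-1/2}\Big(\bigotimes_nQ_n^{1/2}\Big)\mathcal C,\qquad\varrho_n=\widetilde{\mathcal C}_{(n)}\widetilde{\mathcal C}_{(n)}^\top=c_nK_nQ_n.$$

Then $\|\widetilde{\mathcal C}\|_F^2=\operatorname{Tr}\varrho_n=\Psi(Q)$. Let $\cdot_n$ denote multiplication in mode $n$. Write $\Delta_n=Q_n^{1/2}E_nQ_n^{1/2}$, and define

$$\mathcal S=\sum_mE_m^\top\cdot_m\widetilde{\mathcal C},\qquad Y_n=\mathcal S_{(n)}\widetilde{\mathcal C}_{(n)}^\top.$$

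By (3), $\widetilde\Gamma_n:=c_nQ_n^{1/2}\Gamma_nQ_n^{1/2}=Y_n-E_n^\top\varrho_n$. In these coordinates, (7) becomes

$$\mathcal TE=c^{-1}K^{-1}\widetilde\Gamma K^{-1},\qquad\mathcal NE=c^{-1}K^{-1}\big(\widetilde\Gamma K^{-1}-\widetilde\Gamma^\top\big).\tag{12}$$

### B.2 A symmetric problem on the space of cores

Let $r\ge1$. Substituting $\widetilde\Gamma$ into (12) shows that $\mathcal NE=-rE$ is equivalent to

$$K(r+Q)E-E^\top Q=c^{-1}\big(Y^\top-YK^{-1}\big)\tag{13}$$

in every mode. Diagonalize $Q$, with eigenvalues $q_i\in(0,1)$, and put $k_i=q_i/(1-q_i)$. Equation (13) couples only $E_{ij}$ and $E_{ji}$. For any $Y$, its unique solution is

$$E_{ij}=\frac{\big(k_j(r+q_j)-q_j/k_i\big)Y_{ji}-rY_{ij}}{c\,k_ik_j\,(r+1)(r+q_i+q_j-1)}.\tag{14}$$

Now start from an arbitrary tensor $\mathcal S$. Form $Y_n=\mathcal S_{(n)}\widetilde{\mathcal C}_{(n)}^\top$, define $E_n$ by (14), and set $\mathcal W_r\mathcal S=\sum_nE_n^\top\cdot_n\widetilde{\mathcal C}$. A nonzero solution of $\mathcal W_r\mathcal S=\mathcal S$ gives a nonzero solution of $\mathcal NE=-rE$.

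For a second tensor $\mathcal S'$,

$$\langle\mathcal S',\mathcal W_r\mathcal S\rangle_F=\sum_n\sum_{i,j}E_{n,ij}Y'_{n,ji}.$$

The denominator in (14) is symmetric in $i,j$, so this bilinear form is symmetric. For $\mathcal S=\widetilde{\mathcal C}$ we have $Y_n=\varrho_n$, and (14) gives

$$\langle\widetilde{\mathcal C},\mathcal W_r\widetilde{\mathcal C}\rangle_F=\sum_n\operatorname{Tr}\Big[\varrho_n\frac{2Q_n-1}{r+2Q_n-1}\Big].\tag{15}$$

The symmetric operator $\mathcal W_r$ is continuous on $[1,\infty)$ and tends to zero as $r\to\infty$. If (15) exceeds $\Psi(Q)$ at $r_0$, the largest eigenvalue of $\mathcal W_r$ therefore equals one at some $r>r_0$. In that case $\mathcal N$ has an eigenvalue below $-r_0$.

### B.3 Parts 1 and 2

Since $(2q_i-1)/(2q_i)=(1-1/k_i)/2$, expression (15) at $r=1$ equals $\frac12\big(N\Psi(Q)-\sum_nc_n\operatorname{Tr}Q_n\big)$. It exceeds $\Psi(Q)$ exactly when (1) holds. This proves part 1.

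Next, expand $\bigotimes_nQ_n^{-1}=\bigotimes_n(\mathrm{Id}+K_n^{-1})$ and discard the positive-definite terms of degree at least two. This gives

$$\Psi(\mathrm{Id})\ge\Big\langle\widetilde{\mathcal C},\Big(\bigotimes_nQ_n^{-1}\Big)\widetilde{\mathcal C}\Big\rangle_F>\Psi(Q)+\sum_nc_n\operatorname{Tr}Q_n.$$

If $(N-1)\Psi(Q)\ge\Psi(\mathrm{Id})$, condition (1) follows.

### B.4 Part 3

Assume $\operatorname{spr}\mathcal T\le1$. On symmetric tuples, $\mathcal T$ is self-adjoint for the inner product $\sum_nc_n\operatorname{Tr}(E_nK_nE_n'K_n)$. Its quadratic form is $\|\mathcal S\|_F^2-\sum_n\operatorname{Tr}(\varrho_nE_n^2)$.

Take $E_n=u(Q_n)$ with $u(q)=(1-q)/(2-q)$, and put $\upsilon=\sum_n\operatorname{Tr}(\varrho_nE_n)$. The spectral bound gives

$$\|\mathcal S\|_F^2\le\sum_n\operatorname{Tr}\big[\varrho_nE_n^2\big(\mathrm{Id}+(\mathrm{Id}-Q_n)^{-1}\big)\big]=\upsilon.$$

Since $\upsilon=\langle\mathcal S,\widetilde{\mathcal C}\rangle_F$, Cauchy–Schwarz yields $\upsilon\le\Psi(Q)$. For $u=u(q)\in(0,1/2)$,

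$$\frac{2q-1}{2q+2}=\frac{1-3u}{4-6u}>\frac14-\frac32u.$$

At $r=3$, expression (15) thus exceeds $(N/4-3/2)\Psi(Q)$. This is at least $\Psi(Q)$ when $N\ge10$.

### B.5 Stable examples

Take $P_n=1$ and $\mathcal C=1$. Any $(q_n)\in(0,1)^N$ is a Bayes fixed point if $\nu$ and $c_n$ are chosen so that $\nu c_n=(1-q_n)q_n^{-2}\prod_mq_m$. Equation (12) becomes

$$(\mathcal TE)_n=(1-q_n)\sum_{m\ne n}E_m,\qquad(\mathcal NE)_n=(1-2q_n)\sum_{m\ne n}E_m.$$

For $N=3$ and overlaps $(1/2,q,q)$, the eigenvalues of $\mathcal N$ are $0$ and $\pm(1-2q)$. As $q\to1$, the operator $\mathcal T$ tends to a nilpotent matrix and the explained fraction tends to $1/2$. This completes the proof of Theorem 4.2. □

For $N=4$, the same formulas show that $(1/2,q,q,q)$ has $\operatorname{spr}\Lambda<1$ when $5/7<q<3/4$. So order four still admits stable informative fixed points.

## C GAUSSIAN REPRESENTATION AND APPROXIMATE ORBITS

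### C.1 Feature notation

Let $\mathcal H_n$ be $\mathbb R^{I_n}$ with inner product $u^\top v/I_n$, and give tensor products the product inner product. We also write $\langle\cdot,\cdot\rangle$ for the matrix of inner products between columns in these spaces. Tuples carry the inner product $(U,U')=\sum_nc_n\operatorname{Tr}\langle U_n,U_n'\rangle$, which defines norms and adjoints. Set

$$\Phi_n(X)=(\nu c_n)^{-1/2}\Big(\bigotimes_{m\ne n}X_m\Big)\mathcal C_{(n)}^\top,\qquad\mathsf G_n=\Big(\prod_{m\neq n}I_m\Big)^{-1/2}\mathcal G_{(n)}.$$

Then

$$\langle\Phi(X'),\Phi(X)\rangle=\mathcal K(\langle X',X\rangle),\qquad\langle\Phi(X'),D\Phi(X)[U]\rangle=D\mathcal K(\langle X',X\rangle)[\langle X',U\rangle].\tag{16}$$

Write $\Phi^t=\Phi(X^t)$ and $\Theta^t=\mathcal K(\langle A,X^t\rangle)$. The field in (4) is

$$B^t=A\Theta^t+\mathsf G\Phi^t-D\Phi(X^t)^*[\Phi^{t-1}\bar J^t].\tag{17}$$

To check the last term, pair it with $U$. By (16), both it and the Onsager term in (4) give $D^2\Psi(\langle X^{t-1},X^t\rangle)[\bar J^t,\langle X^{t-1},U\rangle]$.

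### C.2 Independent Gaussian columns

At each time $t$, extend an orthonormal family $(v_{n,j})_j$ in $\mathcal H_n$ by $P_n$ vectors, so that its span $S_n^t$ contains the columns of $X_n^0,\dots,X_n^t$. Use Gram–Schmidt, with a fixed padding rule in case of linear dependence. We say that the new vectors are *born* at time $t$, and that a product of basis vectors is born with its latest factor. Let $\mathsf P_t$ be the projection onto $S^t$.

**Lemma C.1 (Gaussian representation).** *As long as $(t+1)P_n\le I_n$ for all $n$, on an enlarged probability space there are linear maps $W_n^t:\bigotimes_{m\ne n}\mathcal H_m\to\mathcal H_n$ with the following properties.*

1. *$W_n^t$ vanishes on the orthogonal complement of $\bigotimes_{m\ne n}S_m^t$. The images of the product basis vectors do not depend on $t$ after their birth. They are independent standard Gaussian vectors in $\mathbb R^{I_n}$, independent of $(A,X^0)$.*
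2. *Whenever the columns of $X$ lie in $S^t$,*
$$\mathsf G\Phi(X)=W^t\Phi(X)+D\Phi(X)^*W^{t*}X+\mathsf r_t(X).\tag{18}$$
*Each component of $\mathsf r_t$ is multilinear in the other modes, and $\mathbb E\|\mathsf r_t\|^2\le C(t+1)^N/I$.*

*Proof.* We use sequential Gaussian conditioning, as in Bayati & Montanari (2011). At time $t$, reveal $\mathsf G_nv$ for each product basis vector $v$ born at that time. The iterate $X^t$, and hence $v$, is determined by $(A,X^0)$ and earlier revelations. With a fresh standard Gaussian vector $g_{n,v}$, define

$$W_nv=(\mathrm{Id}-\mathsf P_t)\mathsf G_nv+\mathsf P_t\,g_{n,v}.$$

The first term evaluates $\mathcal G$ on tensors $u\otimes v$ with $u\perp S_n^t$. These are orthogonal to every other fiber revealed up to time $t$. For a mode-$n$ fiber this follows from orthogonality of the product basis. For any other mode it follows from $u\perp S_n^t$. Conditionally on the past, the new vectors $W_nv$ are therefore independent and standard Gaussian. This proves part 1.

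For a full multi-index $\mathbf j$, let $v_{\mathbf j\setminus n}=\bigotimes_{m\neq n}v_{m,j_m}$ and put

$$G_{\mathbf j}=\sqrt{I_n}\,\langle v_{n,j_n},\mathsf G_nv_{\mathbf j\setminus n}\rangle,\qquad W_{n,\mathbf j}=\sqrt{I_n}\,\langle v_{n,j_n},W_nv_{\mathbf j\setminus n}\rangle.$$

The first quantity does not depend on $n$. If $j_n$ is born strictly after all other indices, then $W_{n,\mathbf j}=G_{\mathbf j}$. Otherwise $W_{n,\mathbf j}$ is a standard Gaussian coordinate of an auxiliary vector. If no index is strictly last, $G_{\mathbf j}$ is unrevealed before its birth and is itself standard Gaussian. In all cases, $G_{\mathbf j}-\sum_nW_{n,\mathbf j}$ is a signed sum of at most $N+1$ standard Gaussian variables.

Let $U$ have columns in $S^t$. Let $T^n_{\mathbf j}$ be the coordinates of $(X_1\otimes\dots\otimes U_n\otimes\dots\otimes X_N)\mathcal C$ in the product basis. Then

$$(U,\mathsf G\Phi(X))=(\nu I)^{-1/2}\sum_n\sum_{\mathbf j}G_{\mathbf j}T^n_{\mathbf j}.\tag{19}$$

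Replace $G_{\mathbf j}$ by $\sum_mW_{m,\mathbf j}$ plus the difference. The terms $m=n$ give $(U,W^t\Phi(X))$, and the terms $m\ne n$ give $(X,W^tD\Phi(X)[U])$. The differences define $\mathsf r_t$, with values in $S^t$ and the stated bound. If $U\perp S^t$, both sides of (18) pair with $U$ to give $(U,W^t\Phi(X))$. □

### C.3 Uniform averages and the residual recursion

Fix $\ell<\infty$ and consider times up to which $\|z_r\|\le\ell$. Constants may depend on $\ell$ and the model, but not on $t$, $I$, or the parameter $R\geq1$ introduced below.

In the product basis, $W_n^t$ is a matrix with independent standard Gaussian rows $w_i\in\mathbb R^{d_t}$, where $d_t\le C(t+1)^{N-1}$. We identify features with their $d_t\times P_n$ coordinate matrices.

For bounded parameters $\vartheta=(\Theta,\Phi,\Theta',\Phi')$, consider functions $\chi(w)g_\vartheta(a,w)$ of the following form. The factor $\chi$ is a monomial of degree at most two. The factor $g_\vartheta$ is a product of at most two entries of $a,f,V,D_bV$, each evaluated at $(a\Theta+w\Phi,\Phi^\top\Phi)$ or at its primed version. By Appendix A, these functions and their first two $\vartheta$-derivatives are bounded by a fixed polynomial in $\|a\|+\|w\|$.

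We use the following form of Dudley's bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose a class is indexed by a ball of fixed radius in $\mathbb R^p$, and a function $G$ bounds both its members and their Lipschitz constants in the parameter. Then the expected supremum of its centered empirical averages over $I_n$ samples is at most $C\|G\|_{L^2}\sqrt{p/I_n}$.

Apply this to the functions above and their gradients, and then use Markov's inequality with weights $(t+1)^{-2}$. We obtain $\kappa,\gamma>0$, independent of $\ell$, and events $\mathcal E_R$ of probability at least $1-C/R-o(1)$. With

$$\delta_t=R(t+1)^\kappa I^{-1/2},$$

the following hold on $\mathcal E_R$ for large $I$ and all $t\le I^\gamma$:

- The centered averages and their $\vartheta$-gradients, summed in absolute value over $\chi$ and $g$, are uniformly at most $\delta_t$.
- $\|\mathsf r_t\|\le\delta_t\le I^{-1/4}$, and $\|W^{0*}X^0\|+\|z_0-\bar z_0\|\le\delta_0$.
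- Every row satisfies $\|a_i\|+\|w_i\|\le I^{1/8}$.

Define the ideal field $\widehat B^t=A\Theta^t+W^t\Phi^t$ and the residual $\xi^t=B^t-\widehat B^t$. Equations (17) and (18) give

$$\xi^t=D\Phi(X^t)^*\big[W^{t*}X^t-\Phi^{t-1}\bar J^t\big]+\mathsf r_t(X^t).\tag{20}$$

In particular, $\|\xi^0\|\le C\delta_0$.

Write $f^r,V^r$ for $f,V$ evaluated at $(a\Theta^r+w\Phi^r,K^r)$. Let $\mathsf E$ integrate over a fresh row $(a,w)$, with the parameters frozen. For a feature $Y$, first projected onto $\bigotimes_{m\neq n}S_m^t$, define an array $\mathsf S_tY$ rowwise by the Gaussian divergence

$$(\mathsf S_tY)_p=\sum_j(w_j-\partial_{w_j})\,[YV^{t-1}]_{jp}.$$

Expand the bracket in (20) around $\widehat B^{t-1}$. Its constant term $\mathsf e_t$ is the row average of $w^\top f^{t-1}-\Phi^{t-1}V^{t-1}$. This is a centered average, by Gaussian integration by parts. Its linear term is the row average of $w^\top\xi^{t-1}V^{t-1}-\Phi^{t-1}D_bV^{t-1}[\xi^{t-1}]$. By symmetry of $D_bV$, this equals $\mathsf S_t^*\xi^{t-1}$. With $\mathsf L_t=\mathsf S_tD\Phi(X^t)$, the derivative and row bounds give

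$$\xi^t=\mathsf L_t^*\xi^{t-1}+D\Phi(X^t)^*\mathsf e_t+\mathsf r_t(X^t)+O\big(I^{1/8}\|\xi^{t-1}\|^2\big).\tag{21}$$

The same expansion of $X^{t+1}$ gives

$$z_{t+1}-F(z_t)=\tilde{\mathsf e}_t+\mathsf m_t(\xi^t)+O\big(I^{1/8}\|\xi^t\|^2\big).\tag{22}$$

Here $\tilde{\mathsf e}_t$ is the centered average of $(a^\top f^t,f^{t\top}f^t)$. The bounded linear map $\mathsf m_t$ sends $\xi$ to the row average of $(a^\top\xi V^t,\ f^{t\top}\xi V^t+V^t\xi^\top f^t)$.

### C.4 Contraction of the residual

Let $Q^*$ be attracting, and put $H=\sum_{j\ge0}\mathcal T^j(\mathrm{Id})$. Then $H\succ0$ and $\mathcal TH=H-\mathrm{Id}$. By continuity there are $\theta<1$ and $\varepsilon_0>0$ such that

$$\mathsf E\big[V^r\,D\mathcal K(\langle X^r,X^r\rangle)[H]\,V^r\big]\preceq\theta H\quad\text{whenever }\|z_r-z^*\|\le2\varepsilon_0.\tag{23}$$

Call such a time $r$ *good*.

**Proposition C.2 (Approximate orbit).** *On $\mathcal E_R$, for large $I$, the following holds for all $t\le I^\gamma$. If $\max_{r\le t}\|z_r\|\le\ell$ and at most $\ell$ times $r\le t$ fail to be good, then*

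$$\|\xi^t\|+\|z_{t+1}-F(z_t)\|\le C\delta_t.$$

*Proof.* Assume inductively that $\|\xi^r\|\le C_1\delta_r$ for $r<t$. For large $I$, the quadratic remainders in (21) are then at most $C\delta_t$, with $C$ independent of $C_1$. It remains to bound products of the $\mathsf L_r$.

*Step 1: two moment identities.* For the Gaussian divergence $\operatorname{div}u=\sum_j(w_j-\partial_j)u_j$, integration by parts gives

$$\mathsf E[g\operatorname{div}u]=\mathsf E[\nabla g\cdot u],\qquad\mathsf E[\operatorname{div}u\,\operatorname{div}u']=\mathsf E\Big[u\cdot u'+\sum_{j,l}\partial_lu_j\,\partial_ju_l'\Big].$$

Combine these with the uniform averages. For $Y$ supported on $\bigotimes_{m\ne n}S_m^t$ and $1\le r\le t$,

$$\langle X^r,\mathsf S_tY\rangle=\mathsf E\big[V^{r-1}\langle\Phi^{r-1},Y\rangle V^{t-1}\big]+o(\|Y\|),\tag{24}$$

$$\langle\mathsf S_tY,\mathsf S_tY\rangle=\mathsf E\big[V^{t-1}\langle Y,Y\rangle V^{t-1}\big]+O\big(\|\langle\Phi^{t-1},Y\rangle\|^2\big)+o(\|Y\|^2).\tag{25}$$

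The $o(\cdot)$ terms are uniform in $t$. Equation (25) implies $\|\mathsf L_t\|\le C$. In (24) we also used $\|X^r-f(\widehat B^{r-1},K^{r-1})\|\le C\|\xi^{r-1}\|=o(1)$.

*Step 2: a mixed-time bound.* Put $|u|_H=\max_n\|H_n^{-1/2}u_nH_n^{-1/2}\|_{\rm op}$. For good times $r,r'$,

$$\big|\mathsf E\big[V^r\,D\mathcal K(\langle X^r,X^{r'}\rangle)[u]\,V^{r'}\big]\big|_H\le\theta|u|_H.\tag{26}$$

Indeed, if $|u|_H\le1$, then $\left(\begin{smallmatrix}H&u\\u^\top&H\end{smallmatrix}\right)$ is the Gram matrix of some pair of arrays $(U,U')$. Substitute $U_m$ for $X_m^r$ in $\Phi_n(X^r)V_n^r$, and $U_m'$ for $X_m^{r'}$ in $\Phi_n(X^{r'})V_n^{r'}$. Take the joint Gram matrix, sum over $m\ne n$, and apply $\mathsf E$. The result is positive semidefinite. Its diagonal blocks are at most $\theta H$ by (23), and its off-diagonal block is the matrix in (26).

*Step 3: products.* Fix an integer $s$, and suppose the times $t-2s,\dots,t$ are good. Let $\|U^0\|\le1$ and $U^{j+1}=\mathsf L_{t-j}U^j=\mathsf S_{t-j}Y^j$, where $Y^j=D\Phi(X^{t-j})[\mathsf P_{t-j}U^j]$. For $r\le t-j$, equation (16) gives

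$$\langle\Phi^r,Y^j\rangle=D\mathcal K(\langle X^r,X^{t-j}\rangle)[\langle X^r,U^j\rangle].$$

Equations (24) and (26) therefore give, by induction on $j$,

$$|\langle X^r,U^j\rangle|_H\le C\theta^j+o(1),\qquad t-2s+j\le r\le t-j.$$

Expand $\langle Y^j,Y^j\rangle$ over the two modes that carry $U^j$. Terms with distinct modes are quadratic in $\langle X^{t-j},U^j\rangle$. Projection decreases Gram matrices, so

$$\langle Y^j,Y^j\rangle\preceq D\mathcal K(\langle X^{t-j},X^{t-j}\rangle)[\langle U^j,U^j\rangle]+C\|\langle X^{t-j},U^j\rangle\|^2\,\mathrm{Id}.$$

For $j<s$, equations (25) and (23) now yield

$$|\langle U^{j+1},U^{j+1}\rangle|_H\le\theta\,|\langle U^j,U^j\rangle|_H+C\theta^{2j}+o(1).$$

Thus $\|U^s\|^2\le Cs\theta^{s-1}+o(1)$, with $C$ independent of $s$. Choose $s$ so that $\|\mathsf L_{t-s+1}\cdots\mathsf L_t\|\le1/2$ for large $I$.

*Step 4: closing the induction.* Step 3 applies equally to blocks ending before $t$. Split $\mathsf L_{r+1}\cdots\mathsf L_t$ into blocks of length $s$. All but at most $3\ell+3$ blocks contract, so the product has norm at most $C2^{-(t-r)/s}$. Iterating (21) gives $\|\xi^t\|\le C\delta_t$, with $C$ independent of $C_1$. Take $C_1=C$ and apply (22). □

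Applying the proposition successively gives $z_t-\bar z_t=O_{\mathbb P}(I^{-1/2})$ for each fixed $t$.

### C.5 Response to the initialization

**Lemma C.3 (Independent Gaussian component).** *There is a random vector $h_I$, converging in law to a nondegenerate Gaussian on the state space, such that for every fixed $T$,*

$$\sqrt I\,(z_T-\bar z_T)=b_{I,T}+DF^T(\bar z_0)\,h_I+o_{\mathbb P}(1),$$

*where $b_{I,T}$ is tight and independent of $h_I$.*

*Proof.* Write $A=\widehat A\langle A,A\rangle^{1/2}$ with $\langle\widehat A,\widehat A\rangle=\mathrm{Id}$. Decompose the noise in (5) as $Z=\widehat AO+\widehat Z\Upsilon^{1/2}$, where $\widehat Z$ has orthonormal columns orthogonal to $\widehat A$. Then $\sqrt{I_n}\,O$ is standard Gaussian, and $I_n\Upsilon$ is Wishart with $I_n-P_n$ degrees of freedom. They are independent of each other and of $(A,\widehat Z,\mathcal G)$.

Put $S=(Q^0-(Q^0)^2)^{1/2}$, and run a second trajectory on the same data from $X'^0=AQ^0+\widehat ZS$. Up to $O_{\mathbb P}(I^{-1})$,

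$$z_0-z_0'=\big(OS,\ \ Q^0OS+SO^\top Q^0+S(\Upsilon-\mathrm{Id})S\big).$$

Let $h_I$ be $\sqrt I$ times the right side. Since $S$ is invertible, its Gaussian limit is nondegenerate. Set $b_{I,T}=\sqrt I(z_T'-\bar z_T)$. This is a function of $(A,\widehat Z,\mathcal G)$, so it is independent of $h_I$.

Apply Lemma C.1 to both trajectories together, adding $2P_n$ basis vectors at each time. The preceding estimates hold for both, so their residuals are $O_{\mathbb P}(I^{-1/2})$ and $b_{I,T}$ is tight. Since $\|X^0-X'^0\|=O_{\mathbb P}(I^{-1/2})$, induction through the ideal fields gives $\|X^t-X'^t\|=O_{\mathbb P}(I^{-1/2})$ for $t\le T$.

The columns of $W^0$ are independent of both initializations, so $W^{0*}(X^0-X'^0)=O_{\mathbb P}(I^{-1})$. By (20), $\xi^0-\xi'^0=o_{\mathbb P}(I^{-1/2})$.

In (21) and (22), the terms $\mathsf e_t,\tilde{\mathsf e}_t,\mathsf r_t$ have size and Lipschitz constant $O_{\mathbb P}(I^{-1/2})$. The operators $D\Phi(X^t),\mathsf L_t,\mathsf m_t$ differ between the trajectories by $o_{\mathbb P}(1)$. The quadratic remainders are $o_{\mathbb P}(I^{-1/2})$. By induction, the two residuals and the two defects in (22) differ by $o_{\mathbb P}(I^{-1/2})$. Hence

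$$z_{t+1}-z'_{t+1}=DF(\bar z_t)(z_t-z_t')+o_{\mathbb P}(I^{-1/2}),$$

and iteration proves the lemma. □

## D THE EXIT TIME

This appendix proves Theorem 4.3. After increasing $\theta<1$ if necessary, $\|\bar z_t-z^*\|\le C\theta^t$, locally uniformly in $Q^0$.

### D.1 Transversality

Suppose $\rho>1$, and let $\mathsf D_T$ be the expression under the limit in (8). Then

$$\mathsf D_{T+1}-\mathsf D_T=\Lambda^{-T-1}\Pi\,(DF(\bar z_T)-\Lambda)\,DF^T(\bar z_0).$$

The three factors have norms at most $\rho^{-T+o(T)}$, $C\theta^T$, and $\rho^{T+o(T)}$. So $\mathsf D_T$ converges locally uniformly. The limit is continuous in $Q^0$ and equals $\Pi$ at $Q^*$. This proves the first claim of part 3.

For standard Gaussian priors, $F$ is rational. The same estimates hold on complex neighborhoods of $Q^0$, so $\mathsf D$ is analytic on the basin. The Bayes map $Q\mapsto\mathrm{Id}-(\mathrm{Id}+\mathcal K(Q))^{-1}$ is monotone in the Loewner order, and its orbit from $\mathrm{Id}$ decreases to the largest fixed point. The basin of that fixed point is therefore upward closed in $\{0\prec Q^0\prec\mathrm{Id}\}$, and hence connected. A suitable minor of $\mathsf D$ is analytic and nonzero near $Q^*$, so its zero set is null. This proves part 3.

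### D.2 Lower bound and the stable case

Fix $\varepsilon\le\varepsilon_0$ and put $e_t=z_t-\bar z_t$. Before $\tau_\varepsilon$, the hypotheses of Proposition C.2 hold with a fixed $\ell$. On $\mathcal E_R$, for $t<\tau_\varepsilon$ and $t\le I^\gamma$,

$$e_{t+1}=\Lambda e_t+g_t,\qquad\|g_t\|\le C(\theta^t+\|e_t\|)\|e_t\|+C\delta_t.\tag{27}$$

Let $\sigma>\operatorname{spr}\Lambda$, and choose a norm in which $\|\Lambda\|<\sigma$. While $\|e_t\|$ is below a small constant depending on $\sigma$, we have $\|e_{t+1}\|\le(\sigma+C\theta^t)\|e_t\|+C\delta_t$.

If $\rho<1$, take $\sigma<1$. Then $\|e_t\|\le C\delta_t=o(1)$ up to time $I^\gamma$. Letting $R\to\infty$ proves part 1.

If $\rho>1$, we obtain

$$\|e_t\|\le C_\sigma R\,\sigma^tI^{-1/2}\tag{28}$$

as long as the right side is small. Hence $\tau_\varepsilon\ge\log I/(2\log\sigma)-O(1)$ on $\mathcal E_R$. Letting $\sigma\downarrow\rho$ and $R\to\infty$ proves the lower bound in (9).

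### D.3 Upper bound

Put $y_t=\sqrt I\,\Lambda^{-t}\Pi e_t$. By Lemma C.3, every subsequential limit of $y_T$ is the sum of a Gaussian vector $\mathsf D_Th$ and an independent vector. Transversality gives the following property.

**(AC)** *For all large $T$, every subsequential limit law of $y_T$ has a density on $\operatorname{ran}\Pi$ bounded by a constant independent of $T$.*

Fix $\beta\in(0,1)$, and set $t_*=\log I/(2\log\rho)$ and $t_1=\lfloor(1-\beta)t_*\rfloor$. Taking $\sigma$ close to $\rho$ in (28) gives $\|e_t\|\le I^{-\beta/4}\le\rho^{-\beta t/2}$ for $t\le t_1$ and large $I$. We may also require $\sigma\max(\theta,\rho^{-\beta/2})<\rho$. Then (27) and (28) give

$$\sqrt I\,\|g_t\|\le CR\lambda^t,\qquad t\le t_1,$$

for some $\lambda\in(1,\rho)$, which we take larger than $\operatorname{spr}(\Lambda(\mathrm{Id}-\Pi))$. Summing (27) in the two spectral subspaces yields

$$\|y_{t_1}-y_T\|\le R\,\omega_T,\qquad\sqrt I\,\|(\mathrm{Id}-\Pi)e_{t_1}\|\le CR\lambda^{t_1},$$

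where $\omega_T\to0$ is deterministic.

Given $\eta>0$, choose $T$ with $R\omega_T\le\eta$. By (AC), $\|y_T\|\ge2\eta$ outside an event of probability at most $C\eta+o(1)$. On the remaining part of $\mathcal E_R$ we have $\|y_{t_1}\|\ge\eta$, and therefore

$$\|\Pi e_{t_1}\|\ge\rho^{\,t_1-o(t_1)}I^{-1/2}=I^{-\beta/2-o(1)}.$$

This dominates both $\|(\mathrm{Id}-\Pi)e_{t_1}\|$ and $\max_{t\le2t_*}\delta_t$.

Choose $1<\lambda_1<\lambda_2<\rho$ and a norm $\|e\|=\max(\|\Pi e\|,\|(\mathrm{Id}-\Pi)e\|)$ in which $\Lambda$ expands $\operatorname{ran}\Pi$ by at least $\lambda_2$ and has norm at most $\lambda_1$ on $\ker\Pi$. These choices do not depend on $\beta$. If $\varepsilon$ is small, then for $t_1\le t<\min(\tau_\varepsilon,2t_*)$, induction with (27) gives $\|g_t\|\le\frac12(\lambda_2-\lambda_1)\|e_t\|$ and

$$\|\Pi e_{t+1}\|\ge\tfrac12(\lambda_1+\lambda_2)\|e_t\|\ge\|(\mathrm{Id}-\Pi)e_{t+1}\|.$$

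For small $\beta$, this forces $\tau_\varepsilon\le t_1+C\beta\log I$, with $C$ independent of $\beta$. Let $\eta\to0$, $R\to\infty$, and $\beta\to0$. This proves (9). □

## E SPECIALIZATIONS

### E.1 Low noise: proof of Corollary 5.1

On the convex set $\{\frac12\mathrm{Id}\preceq Q\preceq\mathrm{Id}\}$, the rank assumption gives $K\succeq(c/\nu)\,\mathrm{Id}$ for some $c>0$. Comparing the posterior mean with the estimator $bK^{-1}$ shows that $\mathrm{Id}-Q'=\mathbb EV\preceq K^{-1}$. For small $\nu$, Brouwer's theorem gives a fixed point $Q^*=\mathrm{Id}-O(\nu)$. Also $D\mathcal K(Q^*)=O(1/\nu)$.

For finitely supported priors, rounding $bK^{-1}$ to the nearest atom gives $\mathbb E\operatorname{Tr}V\le Ce^{-c/\nu}$. Since $x$ and $V$ are bounded, both operators in (7) tend to zero.

If $\Sigma\succ0$, equation (11) gives $V=K^{-1}+O(\nu^2)$ uniformly in $b$. Thus $\mathcal T\to0$, and $\mathcal N$ tends to the $\nu$-independent operator

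$$\mathcal N_0\Delta=-\mathcal K(\mathrm{Id})^{-1}\,\big(D\mathcal K(\mathrm{Id})[\Delta]\big)^\top.$$

Identify $\Delta_n$ with the tensor $\mathcal S_n=\Delta_n^\top\cdot_n\mathcal C$. Then $\mathcal N_0$ replaces $\mathcal S_n$ by the orthogonal projection of $-\sum_{m\ne n}\mathcal S_m$ onto $\{E\cdot_n\mathcal C\}$. So $\operatorname{spr}\mathcal N_0\le N-1$, and $\Delta=\mathrm{Id}$ is an eigenvector with eigenvalue $-(N-1)$. □

### E.2 Diagonal core: proof of (10) and Theorem 5.2

Put $k=N-1$. At $q\,\mathrm{Id}$ we have $K=q/(1-q)$ and $D\mathcal K_n[\Delta]=(1-q)^{-1}\sum_{m\ne n}\operatorname{diag}(\Delta_m)$, where $\operatorname{diag}$ keeps the diagonal part. The map $\Delta\mapsto(\sum_{m\ne n}\operatorname{diag}\Delta_m)_n$ has eigenvalue $k$ with multiplicity $P$, and its other eigenvalues lie in $\{-1,0\}$. The operators $\mathcal T$ and $\mathcal N$ are this map multiplied by $1-q$ and $1-2q$. This proves (10).

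Now assume the hypotheses of Theorem 5.2.

*Step 1: the SE orbit.* Bayes SE is $q_{t+1}=K_t/(1+K_t)$ with $K_t=q_t^k/\nu$. Since $q_0\ge1/2$, induction gives $K_t\ge64$. By monotonicity, $q_t$ converges to the larger root $q$. This root exceeds the maximizer $(k-1)/k$ of $q^{k-1}(1-q)$, so it is attracting. Put $\mu=k(1-2q)=-\rho<-1$. All other eigenvalues of $\Lambda$ have modulus below one.

For $r\in(0,\infty)^P$, let $z(p,r)$ be the state with $M_n=p\operatorname{diag}(r)$ and $Q_n=p\operatorname{diag}(r^2)$ in every mode. Since $f(b,K)=b(\mathrm{Id}+K)^{-1}$, equation (6) gives

$$F(z(q_t,r))=z(q_{t+1},g_{K_t}(r)),\qquad g_K(r)=\frac{(1+K)r^k}{1+Kr^{2k}},\tag{29}$$

coordinatewise. Here $g_{K_t}(1)=1$ and $g_{K_t}'(1)=k(1-2q_{t+1})$. The tangent space of $r\mapsto z(q,r)$ at $r=1$ is therefore $\operatorname{ran}\Pi$, and $\Lambda\Pi=\mu\Pi$. The product $\prod_t(1-2q_{t+1})/(1-2q)$ converges to a nonzero number, so $Q^0$ is transversal.

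*Step 2: almost every scale collapses.* In the coordinate $v=k\log r+\frac12\log K$, the map $g_K$ becomes

$$\psi(v)=v_0-k\log\cosh v,\qquad v_0=k\log\frac{1+K}{2\sqrt K}+\frac12\log K\ge2k\log2.$$

Put $v_1=(v_0+k\log2)/(k-1)$. Since $\log\cosh v\ge|v|-\log2$, we have $\psi(v)\le-v_1-k(|v|-v_1)$. Any orbit that leaves $[-v_1,v_1]$ therefore tends to $-\infty$, which means $r\to0$.

Let $\Omega$ be the compact set of points that never leave. On $\Omega$, since $k\ge3$,

$$k\log\cosh v\ge v_0-v_1\ge\frac{2k-5}{k-1}\,k\log2\ge\frac k2\log2.$$

Hence $|\psi'(v)|=k|\tanh v|\ge3/\sqrt2$ on $\Omega$. The map $\psi$ is at most two-to-one and sends $\Omega$ into itself. Change of variables gives $(3/\sqrt2)|\Omega|\le2|\Omega|$, so $\Omega$ is null.

*Step 3: the trajectory near $t_*$.* Choose a norm with $\|\Lambda\|=\rho$, and put $u_t=\sqrt I\rho^{-t}\|e_t\|$. On $\mathcal E_R$, equation (27) gives

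$$u_{t+1}\le\big(1+C\theta^t+C\rho^tI^{-1/2}u_t\big)u_t+CR(t+1)^\kappa\rho^{-t}.$$

By induction, $u_t\le CR$ as long as $R\rho^tI^{-1/2}$ is below a small constant. For such $t\ge T$, substitution in (27) yields

$$\|e_t\|\le CR\rho^tI^{-1/2},\qquad\|y_t-y_T\|\le R\,\omega_T+CR^2\rho^tI^{-1/2},\tag{30}$$

with $\omega_T\to0$. The first bound proves the claim for $t\le t_*-j_I$.

Let $t_0=\lfloor t_*\rfloor$. By (30), only boundedly many times up to $t_0+j$ fail to be good, for fixed $j$ and $R$. Apply Proposition C.2 successively to those last times, with a larger $\ell$. It shows that $z_{t_0+j}$ is tight and that $z_{t_0+j+1}-F(z_{t_0+j})\to0$ in probability, for every $j\in\mathbb Z$.

Any subsequence thus has a further subsequence along which $\mu^{t_0}I^{-1/2}\to\zeta\neq0$ and $((z_{t_0+j})_j,(y_T)_T)$ converges in law, say to $((\hat z_j)_j,(\hat y_T)_T)$. The limit $(\hat z_j)_{j\in\mathbb Z}$ is an exact orbit of $F$. By (30), almost surely $\hat z_j-z^*=O(\rho^j)$ as $j\to-\infty$. Taylor expansion of $F$ then shows that

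$$\hat y=\lim_{j\to-\infty}\mu^{-j}\Pi(\hat z_j-z^*)$$

exists and that $(\mathrm{Id}-\Pi)(\hat z_j-z^*)=O(\rho^{2j})$. The second bound in (30) gives $\zeta\hat y_T\to\hat y$ in probability. By (AC), $\hat y$ has a bounded density.

*Step 4: identification of the limit.* Koenigs' theorem (Milnor, 2006, Theorem 8.2) conjugates an analytic map to its linear part near a fixed point whose multiplier has modulus greater than one. It gives a locally analytic $\varphi$ with $\varphi(0)=\varphi'(0)=1$ and $g_K(\varphi(u))=\varphi(\mu u)$.

Identify $\operatorname{ran}\Pi$ with $\mathbb R^P$ through the differential of $r\mapsto z(q,r)$. For very negative $j$, the sequence $\tilde z_j=z(q,\varphi(\mu^j\hat y))$ is also an orbit of $F$, by (29). Put $d_j=\rho^{-j}\|\hat z_j-\tilde z_j\|$. Step 3 gives $d_j\to0$ as $j\to-\infty$, while $d_{j+1}\le(1+O(\rho^j))d_j$. Hence $\hat z_j=\tilde z_j$. Since $\hat y$ has a density, Step 2 shows that $\hat z_j\to0$ almost surely as $j\to+\infty$.

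*Step 5: zero is absorbing.* With probability tending to one, $|\langle\mathcal G,u_1\otimes\dots\otimes u_N\rangle_F|\le C\sqrt I$ for all Euclidean unit vectors (Anonymous, 2026, equation (41)), and $\|A\|\le C$. On this event, $\|\mathsf G\Phi(X)\|\le C\|X\|^{N-1}$ for every $X$. Since $N\ge4$ and $\|(\mathrm{Id}+K^t)^{-1}\|_{\rm op}\le1$, equation (17) gives

$$\|X^{t+1}\|\le C\|X^t\|^2\qquad\text{whenever }\|X^{t-1}\|,\|X^t\|\le1.$$

By Step 4, for a large fixed $j$, both $X^{t_0+j-1}$ and $X^{t_0+j}$ are arbitrarily small with probability arbitrarily close to one. From then on, the norms decrease to zero. The subsequence was arbitrary, which proves the remaining claims. □

### E.3 Complex core: proof of Proposition 5.3

The tensor $(R_{\theta_1}\otimes\dots\otimes R_{\theta_N})\mathcal C$ depends only on $\sum_n\theta_n$. By (3), $\mathcal K_n(R_\theta M)=R'\mathcal K_n(M)$ with $R'=R_{-(N-1)\theta}$. The field in (6) becomes $\tilde a\,\mathcal K_n(M)+u$, where $\tilde a=aR'$ has the same law as $a$. The law of $x$, and hence $Q'$, is unchanged. Finally, $\mathbb E[a^\top x]=R'\,\mathbb E[\tilde a^\top x]=R'M'$. □
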